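# How Many Distant Comparisons Does Submodular Minimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a $[0,1]$-valued submodular function on $n$ elements from noisy comparisons. If compared sets may differ in only one element, flatness of the transfer function away from ties can make convergence arbitrarily slow. We show that this slowdown concerns only a bounded number of bits about the minimizer.

Suppose the transfer function is known, continuous, and strictly increasing, and has a regular inverse with positive slope at zero on a window $[-\delta,\delta]$. Once $T\ge Cn^5\log(2n)$, an algorithm using $T$ such local comparisons returns at most $2^{8/\delta}$ sets, one of which has error $O(n^{3/2}/\sqrt T)$ with probability $0.9$. For large $n$ this rate is optimal, and lists of size $2^{\Omega(1/\delta)}$ can be necessary. To select a set from the list with additional error $\epsilon$, $O(\epsilon^{-2})$ distant comparisons suffice, independently of $n$. In the same range of $T$, we determine the minimax error with $T$ local and $L\le T/n^2$ distant comparisons.

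The list guarantee extends to a class of transfer functions that are flat at zero, and it tolerates misspecification of order $\delta^4$ outside the window. For sigmoid preferences, distant comparisons reduce the coefficient of $\epsilon^{-2}$ in the query complexity from exponential to polynomial in the strength.

## 1 Introduction

A dueling oracle compares two sets and returns a random sign whose mean is a transfer function $\rho$ of their value gap. A query is *1-local* if the sets differ in at most one element, and *distant* otherwise. Sho & Ito (2026) introduced this model for submodular minimization.

Anonymous (2027) proved that $T$ 1-local queries give the optimal error $n^{3/2}/\sqrt T$ when the inverse transfer function is regular on its whole range. That paper also found an obstruction. Changing one element can change the value by a constant, so a local algorithm may have to read the transfer function where it is flat. Even for $n=2$, the error is then governed by the modulus of continuity $\omega_\rho$ of the inverse. One analytic example has positive slope at zero and rate $T^{-1/6}$.

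On two elements, comparing the two candidate minimizers directly removes the obstruction. On $n$ elements there are $2^n$ candidates, exponentially many large marginals can be hard to measure, and every subgradient may contain some of them. How much information do local queries miss, and how many distant queries recover it?

**A short list from local queries.** Suppose the inverse is regular only for gaps in $[-\delta,\delta]$. After a polynomial number of queries, local comparisons reduce the $2^n$ candidates to $2^{8/\delta}$. The best remaining candidate has the error that would be optimal under regularity everywhere (Theorem 3). Thus flatness away from ties hides $O(1/\delta)$ bits in every dimension, and it can hide $\Omega(1/\delta)$ bits (Proposition 4).

**A minimax rate with two budgets.** Let $R_{n,T,L}(\rho)$ be the smallest error that can be guaranteed with probability $4/5$ from $T$ 1-local and $L$ distant queries. If the inverse is regular near zero with positive slope, then for $n\ge2$, $T\ge C_\rho n^5\log(2n)$, and $L\le T/n^2$,

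$$R_{n,T,L}(\rho)=\Theta_\rho\left(\frac{n^{3/2}}{\sqrt T}+\min\left\{\omega_\rho(T^{-1/2}),\ L^{-1/2}\right\}\right).\tag{1}$$

A fraction $n^{-3}$ of distant queries therefore restores the rate $n^{3/2}/\sqrt T$, however flat $\rho$ is elsewhere.

| Queries | Output | Error |
|---|---|---|
| $T$ local | one set | at least $c\,\omega_\rho(T^{-1/2})$ |
| $T$ local | $2^{8/\delta}$ sets | $\Theta(n^{3/2}/\sqrt T)$ |
| $T$ local and $\lceil T/n^3\rceil$ distant | one set | $\Theta(n^{3/2}/\sqrt T)$ |

*Table 1: Errors for an inverse that is regular near zero with positive slope, for large $n$ and $T\ge C_\rho n^5\log(2n)$. The first row is due to Anonymous (2027).*

**Misspecified and steep preferences.** The list algorithm needs gaps outside the window only to a fixed accuracy. It therefore tolerates systematic errors there, and it needs little knowledge of that part of $\rho$ (Corollary 5). For a sigmoid of strength $b$, local algorithms need $\Omega(e^b/(b\epsilon)^2)$ queries for small error $\epsilon$. With distant queries, $\mathrm{poly}(b)\,n^3/\epsilon^2$ suffice, plus a term independent of $\epsilon$ (Theorem 7).

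**Proof strategy.** We avoid measuring a large gap precisely by replacing it with a path of small gaps. A coarse optimization run supplies one chain that is nearly tight for a minimizer. At most $8/\delta$ elements have large marginals on this chain. Further coarse runs produce a lattice of sets containing the minimizer.

Our structural result says that any two members of this lattice that agree on those few elements are joined by a short, explicit path with small gaps only (Theorem 8). This holds even for members that are far from optimal. For each assignment of the few elements, we can then run subgradient descent using only comparisons near ties.

### 1.1 Related Work

**Submodular minimization.** We use stochastic subgradient descent on the Lovász extension, following Ito (2019), Sho & Ito (2026), and Anonymous (2027). For arbitrary transfer functions, the last paper gives an upper bound of order $\omega_\rho(T^{-1/2})$ with a constant exponential in $n$. We take our scalar estimators from that paper, and our lower bounds adapt the hard families of these three works.

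Describing a lattice by pairwise implications goes back to Birkhoff (1937) and is standard in exact minimization (Iwata et al., 2001; Dadush et al., 2018). Devanur et al. (2013) bound submodular functions through unions of intersections of sets that separate pairs. We use that device as one step in constructing paths.

**Optimization from comparisons.** In continuous convex optimization, nearby queries have small gaps, and rates depend on the transfer function near zero (Saha et al., 2025). Our results give a discrete counterpart, where neighboring sets need not have close values. Cohen-Addad et al. (2025) study linear combinatorial problems with noiseless ordinal comparisons, and Fox & Woodruff (2026) minimize symmetric submodular functions in that model. We treat general submodular functions and use the magnitudes of small gaps.

**Saturation.** Removing the worst inverse slope of a sigmoid from the leading term is a goal in logistic bandits (Faury et al., 2020) and dueling bandits (Zhang et al., 2026). Theorem 7 achieves it for submodular minimization.

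## 2 Model and Reduction

Let $\mathcal F_n$ be the class of submodular $f:2^{[n]}\to[0,1]$, and let $f^\star=\min f$. The *error* of $S$ is $f(S)-f^\star$. A query $(A,B)$ has gap $\theta=f(A)-f(B)$ and returns an independent sign with mean $\rho(\theta)$. The function $\rho:[-1,1]\to(-1,1)$ is continuous and strictly increasing, with $\rho(0)=0$. Query budgets hold almost surely, and only queries are charged.

Reversing the query with probability $1/2$, and negating the answer when we do, gives a *symmetrized sign* with mean $\Gamma(\theta)=[\rho(\theta)-\rho(-\theta)]/2$. Let $\psi=\Gamma^{-1}$, and let $\psi_{\rm cl}$ extend $\psi$ to $\mathbb R$ by the values $\pm1$. Define

$$\omega_\rho(s)=\max\{y-x:\ 0\le x\le y\le1,\ \Gamma(y)-\Gamma(x)\le s\}.$$

This function is subadditive, and $\omega_\rho(s)\ge s/2$ on $[0,1]$ (Anonymous, 2027, Lemma 19).

**Assumption 1 (Conditions near ties).** For some $u_0\in(0,\Gamma(1)]$, one of the following holds:

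- (a) $\psi$ is $C^1$ on $[0,u_0]$ with a Dini-continuous derivative, and $\psi'(0)>0$;
- (b) $\psi'$ is nonnegative, nonincreasing, and convex on $(0,u_0]$.

Fix any $\delta\in(0,\psi(u_0))$. Case (a) contains every $\rho$ that is $C^2$ near zero with $\rho'(0)>0$. Case (b) allows power and infinite-order flatness at zero. Call a constant *local* if it depends only on $\delta$ and the restriction of $\Gamma$ to $[0,\delta]$.

**Misspecification.** Put $\kappa=10^{-8}\delta^4$. An oracle is *$\kappa$-accurate* if its symmetrized signs are independent and have means $\mu(A,B)$ satisfying

$$\mu(A,B)=\Gamma(\theta)\ \text{ if }|\theta|\le\delta,\qquad |\psi_{\rm cl}(\mu(A,B))-\theta|\le\kappa\ \text{ otherwise}.\tag{2}$$

The deviations may depend arbitrarily on the pair. The correctly specified oracle is a special case.

Let $m_\rho$ be the least $m$ such that the average $\bar Y_m$ of $m$ iid signs of any mean $\mu$ satisfies $\mathbb E|\psi_{\rm cl}(\bar Y_m)-\psi_{\rm cl}(\mu)|\le\kappa$. It is finite by uniform continuity.

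**Estimating small gaps.** We use the following known estimator.

**Lemma 2 (Anonymous, 2027).** *Under Assumption 1 there are a local constant $C$ and a concave increasing function $F$, with $F(0)=0$, $F(s)\ge s$, and $\psi/C\le F\le C\psi$ on $[0,\Gamma(\delta)]$, that have the following property. For each $s\in(0,1]$, a gap $\theta\in[-\delta,\delta]$ can be estimated from repeated queries of its pair with absolute bias at most $\beta$, expected cost at most $\nu$, and second moment at most $M$, where*

$$\beta\le CF(s),\qquad \nu,M\ge1,\qquad \nu M\le C\,[F(s)/s]^2.$$

Lemmas 13 and 16 of that paper prove this when $\psi$ also has a Dini-continuous derivative on compact intervals away from zero. To apply them, continue $\psi$ beyond $u_1=\Gamma(\delta)$ with derivative $\psi'(u_1)+\lambda(u-u_1)$. Take $\lambda$ large enough that the continuation reaches one before $u=1$. This leaves the law of the signs unchanged for $|\theta|\le\delta$.

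**Greedy vectors.** Write $f(i\mid S)=f(S\cup\{i\})-f(S\setminus\{i\})$ and $g(S)=\sum_{i\in S}g_i$. For an ordering $\sigma$ of $[n]$, let $g^\sigma_i$ be the marginal of $i$ given its predecessors. Then

$$f(\varnothing)+g^\sigma(S)\le f(S),\qquad \|g^\sigma\|_1\le2,\tag{3}$$

with equality in the first relation for prefixes of $\sigma$. If $\sigma$ sorts $w\in[0,1]^n$ decreasingly, the convex Lovász extension equals $\hat f(w)=f(\varnothing)+\langle g^\sigma,w\rangle$. Rounding $w$ at a uniform threshold gives a set of expected value $\hat f(w)$. See Bach (2013) and Anonymous (2027, Appendix A).

## 3 A Short List from Local Queries

**Theorem 3 (List minimization).** *Under Assumption 1 there are local constants $C,c>0$ with the following property. If*

$$T\ge T_0(n):=Cn^3\log(2n)\left[\Gamma(c/n)^{-2}+m_\rho\right],\tag{4}$$

*then an algorithm using at most $T$ 1-local queries returns at most $2^{8/\delta}$ sets. For every $f\in\mathcal F_n$ and every $\kappa$-accurate oracle, with probability at least $0.9$ one of these sets has error at most*

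$$Cn\,\psi\big(\sqrt{n/T}\big).$$

*In case (a), $T_0(n)=O_\rho(n^5\log(2n))$ and the error is $O(n^{3/2}/\sqrt T)$.*

The shape of $\rho$ outside the window enters only through the additive term $m_\rho$ in (4). Appendices A to C give the proof. Both the rate and the exponential size of the list are needed.

**Proposition 4 (Lower bounds for lists).** *Consider algorithms using $T$ 1-local queries to a correctly specified oracle.*

- *(i) Under Assumption 1, suppose $n\ge45$ and the list has at most $e^{n/16}$ sets. For some $f\in\mathcal F_n$, with probability at least $1/2$ every listed set has error at least $c_\rho\min\{1,n\psi_{\rm cl}(\sqrt{n/T})\}$.*
- *(ii) Let $\delta\le1/6$, $m=\lfloor1/(3\delta)\rfloor$, and $n=2m$. There is a transfer function, linear on $[-3\delta/2,3\delta/2]$, with the following property. If the list has at most $2^{m-2}$ sets, then for some $f\in\mathcal F_n$, with probability at least $1/2$ every listed set has error at least $c_\rho T^{-1/6}$.*

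Tolerance of misspecification also handles a transfer function that is unknown outside the window.

**Corollary 5 (Unknown behavior away from ties).** *Let $m=\lceil2/\kappa\rceil$ and $\gamma>0$. Let $\mathcal G$ be a class of transfer functions that satisfy Assumption 1 with the same $\delta$ and have the same odd part on $[-\delta,\delta]$. Suppose each satisfies $\Gamma((k+1)/m)-\Gamma(k/m)\ge\gamma$ for $0\le k<m$. For correctly specified oracles from $\mathcal G$, Theorem 3 holds for an algorithm that knows only $\mathcal G$. The constants and list size then depend on $\mathcal G$, but not on $n$ or $T$.*

## 4 Adding Distant Queries

Choosing from a bounded list has a cost independent of $n$. We define $R_{n,T,L}(\rho)$ using the correctly specified oracle and the worst case over $\mathcal F_n$.

**Theorem 6 (Two budgets).** *Suppose Assumption 1 holds and $T\ge2T_0(n)+1$.*

- *(i) For every $L\ge1$, an algorithm using at most $T$ 1-local and $L$ distant queries returns one set. For every $f\in\mathcal F_n$ and every $\kappa$-accurate oracle, with probability at least $4/5$ its error is at most*
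$$C\left[n\psi\big(\sqrt{n/T}\big)+\psi_{\rm cl}(L^{-1/2})\right],$$
*where $C$ is local.*
- *(ii) In case (a), Equation (1) holds for all $n\ge2$ and $0\le L\le T/n^2$, with $0^{-1/2}=\infty$.*

In case (a), error $\epsilon$ is therefore attained with $O_\rho(n^3/\epsilon^2+n^5\log(2n))$ local queries and $O_\rho(\epsilon^{-2})$ distant ones.

The constants above include the number $2^{8/\delta}$ of optimization runs. Placing distant queries inside a single run makes the dependence on $1/\delta$ polynomial. This matters for steep sigmoids, whose natural window has width of order $1/b$.

**Theorem 7 (Steep sigmoids).** *Let $\rho(\theta)=\tanh(b\theta/2)$ with $b\ge2$, and let $0<\epsilon<1$. For a universal constant $C$, an algorithm using at most*

$$b^{C}\left[\frac{n^3}{\epsilon^2}+\left(n^5+e^{2b}n^3\right)\log(2n)\right]$$

*unrestricted queries attains error at most $\epsilon$ with probability at least $0.9$ on every $f\in\mathcal F_n$. If $n\ge2$ and $\epsilon\le1/(2b)$, any algorithm with this guarantee that never compares $\varnothing$ with $[n]$ needs $\Omega(e^b/(b\epsilon)^2)$ queries.*

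Appendix D proves the upper bounds, and Appendix E proves the lower bounds.

## 5 Paths with Small Gaps

This section is deterministic. Put

$$\tau=\delta/4,\qquad \eta=\tau^3/9.$$

An *edge* joins $S$ to $S\cup\{i\}$, where $i\notin S$, and has marginal $\theta=f(i\mid S)$. A path is *light* if every edge on it has $|\theta|\le3\tau$. Lemma 2 applies to each edge of a light path.

**Labels.** The algorithm will know only a rough classification of edges. An assignment of labels $+,0,-$ to the edges is *valid* if:

- label $+$ implies $\theta>\tau$, and any other label implies $\theta\le2\tau$;
- label $-$ implies $\theta<-\tau$, and any other label implies $\theta\ge-2\tau$.

Fix a valid labeling. By (3), each maximal chain of subsets has at most $2/\tau$ edges with nonzero labels.

**A reference chain.** Fix an ordering $\pi$. Let $P_i$ be the set of predecessors of $i$, and put $g=g^\pi$. Let $H$ contain those $i$ for which the edge from $P_i$ to $P_i\cup\{i\}$ has a nonzero label. Then

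$$|H|\le 2/\tau=8/\delta,\qquad |g_i|\le2\tau\quad(i\notin H).$$

Define

$$r(S)=f(S)-f(\varnothing)-g(S),\qquad q(S)=r(S)+f(S)-f^\star.$$

Both functions are nonnegative and submodular. In particular,

$$\max\{q(A\cup B),\,q(A\cap B)\}\le q(A)+q(B).\tag{5}$$

**A lattice.** Introduce a symbol $\top$ that belongs to every set and a symbol $\bot$ that belongs to none. A *pair* is $(i,j)$ with $i\in[n]\cup\{\top\}$, $j\in[n]\cup\{\bot\}$, and $i\ne j$. A set *separates* $(i,j)$ if it contains $i$ but not $j$.

For a family $\mathcal N$ of sets, let $\mathcal D(\mathcal N)$ consist of all $S$ such that every pair separated by $S$ is also separated by some member of $\mathcal N$. This family is closed under union and intersection.

**Theorem 8 (Light paths).** *Suppose $q\le\eta$ on $\mathcal N$.*

- *(i) Each $S\in\mathcal D(\mathcal N)$ is joined by a light path of at most $n$ edges to a set $Z(S)$ with $q(Z(S))\le\tau$ and $Z(S)\cap H=S\cap H$.*
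- *(ii) Any $S,S'\in\mathcal D(\mathcal N)$ with $S\cap H=S'\cap H$ are joined by a light path of at most $3n$ edges.*

*The paths are determined by $\pi$, $H$, $\mathcal N$, and $n$ further labels for each of $S,S'$.*

*Proof.* **Sets with small $r$.** Telescoping from $\varnothing$ to $Z$, and from $Z$ to $[n]$, in the order $\pi$ gives

$$r(Z)=\sum_{i\in Z}\big[f(i\mid Z\cap P_i)-g_i\big]=\sum_{i\notin Z}\big[g_i-f(i\mid Z\cup P_i)\big].$$

Every summand is nonnegative by submodularity. Hence, if $r(Z)\le\tau$,

$$f(i\mid Z\cap P_i)\le3\tau\quad(i\in Z\setminus H),\qquad f(i\mid Z\cup P_i)\ge-3\tau\quad(i\notin Z\cup H).\tag{6}$$

**A few elements control the other marginals.** Start with $I=\varnothing$ and scan the elements $i\in S$. Insert $i$ into $I$ if the edge from $I$ to $I\cup\{i\}$ has label $+$. Each insertion raises $f(I)$ by more than $\tau$, so $|I|\le1/\tau$.

Similarly, start with $J=\varnothing$ and scan the elements $j\notin S$. Insert $j$ into $J$ if the edge from $[n]\setminus(J\cup\{j\})$ to $[n]\setminus J$ has label $-$. Each insertion raises $f([n]\setminus J)$ by more than $\tau$, so $|J|\le1/\tau$.

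Validity of the labels and submodularity give, for the final sets,

$$f(i\mid I)\le2\tau\quad(i\in S\setminus I),\qquad f(j\mid[n]\setminus J)\ge-2\tau\quad(j\notin S\cup J).\tag{7}$$

**Construction of $Z(S)$.** Put

$$I'=I\cup(H\cap S)\cup\{\top\},\qquad J'=J\cup(H\setminus S)\cup\{\bot\}.$$

The set $S$ separates every $(i,j)\in I'\times J'$, so some $Z_{ij}\in\mathcal N$ does too. Define

$$Z=Z(S)=\bigcup_{i\in I'}\bigcap_{j\in J'}Z_{ij}.$$

It contains $I'$ and avoids $J'$. Thus it agrees with $S$ on $I\cup J\cup H$. Since $|I'|+|J'|\le4/\tau+2\le6/\tau$, Equation (5) gives

$$q(Z)\le|I'||J'|\,\eta\le\tau.$$

**The path from $S$ to $Z$.** We join both sets to $S\cup Z$.

First add the elements of $S\setminus Z$ to $Z$ in the order $\pi$. Element $i$ is added to $U=Z\cup(S\cap P_i)$, and $I\subseteq U\subseteq Z\cup P_i$. By (6) and (7), its marginal lies in $[-3\tau,2\tau]$.

Next add the elements of $Z\setminus S$ to $S$ in the order $\pi$. Element $j$ is added to $U=S\cup(Z\cap P_j)$, and $Z\cap P_j\subseteq U\subseteq[n]\setminus J$. Its marginal lies in $[-2\tau,3\tau]$.

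The two paths have $|S\triangle Z|\le n$ edges in total. This proves (i).

**The path from $Z$ to $Z'=Z(S')$.** These sets agree on $H$. Add the elements of $Z'\setminus Z$ to $Z$ in the order $\pi$. Element $i$ is added to a set lying between $Z'\cap P_i$ and $Z\cup P_i$. Applying (6) to both $Z'$ and $Z$ puts its marginal in $[-3\tau,3\tau]$. Symmetrically, $Z'$ has a light path to $Z\cup Z'$. These two paths have at most $n$ edges in total, which proves (ii). ∎

The bound on $q(Z)$ uses only $O(\tau^{-2})$ members of $\mathcal N$, although representing $S$ itself may take order $n^2$ of them. This is why the required accuracy $\eta$ is independent of $n$.

## 6 Discussion

Under Assumption 1 and above the budget $T_0(n)$, the two parts of the transfer function have separate roles. Behavior near ties sets the rate at which local queries improve a bounded list of candidates. Behavior elsewhere affects an initial cost and the choice among those candidates, and distant queries make that choice cheap.

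We do not determine the rate below $T_0(n)$. In case (a), our query bound is therefore of optimal order only for $\epsilon=O(1/(n\sqrt{\log n}))$. The extra cost comes from solving a coarse problem for every pair of elements. We also require exact knowledge of $\Gamma$ inside the window, and our results do not cover oracles that reveal only the sign of a large gap.

## A Auxiliary Facts

In Appendices A to C, $\lesssim$ hides a universal polynomial in $1/\delta$. Fix a minimizer $X$ of $f$. A *$(\beta,\nu,M)$-estimator* estimates every gap in $[-\delta,\delta]$ with bias at most $\beta$, expected cost at most $\nu$, and second moment at most $M$, where $\nu,M\ge1$.

**Obtaining labels.** To label an edge, average $N_0$ symmetrized signs and compare the result with the thresholds $\pm[\Gamma(\tau)+\Gamma(2\tau)]/2$.

Since $\delta-\kappa\ge2\tau$, Equation (2) shows that $\theta>2\tau$ implies $\mu\ge\Gamma(2\tau)$, and that $\theta\le\tau$ implies $\mu\le\Gamma(\tau)$. The reflected statements also hold. By Hoeffding's inequality, a suitable

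$$N_0=O\big(n\,[\Gamma(2\tau)-\Gamma(\tau)]^{-2}\big)$$

makes the labels of all $n2^{n-1}$ edges valid with probability at least $0.99$.

The algorithm computes a label when it is first needed and then stores it. For the analysis, draw all labels in advance, independently of all other samples. We condition on a valid labeling.

**Projected descent.** Let $W\subseteq[0,1]^n$ be closed and convex, and let $w_{t+1}=\mathrm{Proj}_W(w_t-h\widehat G_t)$ with $w_1\in W$. Suppose that, conditionally on the past,

$$\|\mathbb E\widehat G_t-G_t\|_1\le\alpha,\qquad \mathbb E\|\widehat G_t\|_2^2\le D,$$

where $G_t$ is determined by the past. For $h=\sqrt{n/(DK)}$ and each fixed $x\in W$,

$$\mathbb E\,\frac1K\sum_{t=1}^K\langle G_t,w_t-x\rangle\le\alpha+\sqrt{nD/K}.\tag{8}$$

To see this, sum the inequalities

$$2h\langle\widehat G_t,w_t-x\rangle\le\|w_t-x\|_2^2-\|w_{t+1}-x\|_2^2+h^2\|\widehat G_t\|_2^2,$$

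and use $\|w_t-x\|_\infty\le1$.

## B Finding the Chain and the Lattice

Put $\zeta=\eta/1200$. Our choice of $\kappa$ satisfies $\kappa\le\tau\zeta/4$.

**Lemma 9.** *Suppose a $(\beta,\nu,M)$-estimator with $n\beta\le\zeta$ is available. A procedure using 1-local queries finds $\pi$ and $\mathcal N$ such that, with probability at least $0.98$, $q\le\eta$ on $\mathcal N$ and $X\in\mathcal D(\mathcal N)$. Its expected cost is*

$$\lesssim n^3\log(2n)\,\big(nN_0+n^2\nu M+m_\rho\big).$$

*Proof.* **Coarse greedy vectors.** To estimate $g^\sigma$, first label its $n$ edges. For an edge labeled $0$, average $\lceil nM\rceil$ copies of the estimator. For any other edge, use $\psi_{\rm cl}(\bar Y_{m_\rho})$. All samples are fresh.

At most $2/\tau$ edges are of the second kind. The bias therefore has $\ell_1$-norm at most $n\beta+4\kappa/\tau\le2\zeta$. The coordinates are independent, and their variances sum to at most $1+2/\tau$. By (3), the expected squared norm is $\lesssim1$. The expected cost is $\lesssim nN_0+n^2\nu M+m_\rho$.

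**The chain.** Run projected descent on $\hat f$ over $[0,1]^n$ with these estimates. Let $\sigma_t$ sort $w_t$. With $K\lesssim n$ iterations, the right side of (8) is at most $3\zeta$. Let $\pi=\sigma_t$ for a uniformly random iteration $t$. For this iteration,

$$\langle g^{\pi},w_t-\mathbf 1_X\rangle=\hat f(w_t)-f^\star+r(X)\ge r(X)=q(X).$$

Thus $\mathbb Eq(X)\le3\zeta$. By Markov's inequality, $q(X)\le\eta/4$ with probability at least $0.99$. Condition on such a $\pi$.

**Separating pairs.** Up to the additive constant $f^\star-f(\varnothing)$, the function $q$ equals

$$Q(S)=2[f(S)-f(\varnothing)]-g^\pi(S).$$

Its greedy vectors are $2g^\sigma-g^\pi$, which we can estimate with $\ell_1$-bias at most $6\zeta$.

For each pair $(i,j)$, run projected descent on the Lovász extension of $Q$ over the face $\{w_i=1,\ w_j=0\}$. Constraints on $\top$ and $\bot$ are vacuous. Round the average iterate. With $K\lesssim n$, the output separates $(i,j)$, and its expected value exceeds the minimum over separating sets by at most $7\zeta$. The excess is at most $14\zeta\le\eta/12$ with probability at least $1/2$. Repeat the run $O(\log(2n))$ times for each pair.

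For each output $Z$, choose an ordering $\sigma$ with prefix $Z$, so that $Q(Z)=(2g^\sigma-g^\pi)(Z)$. The coarse estimate of this number has bias at most $6\zeta$ and variance $\lesssim1$. We estimate it by a median of means of $\lesssim\log(2n)$ copies.

With suitable constants, a union bound shows that the following statements all hold with probability at least $0.99$:

- every estimated value has error at most $e:=\eta/12$;
- every pair has an output within $e$ of the minimum over sets separating that pair.

Let $\mathcal N$ contain the outputs whose estimated value exceeds the smallest estimate by at most $\eta/2$. This rule is unchanged by a common shift, so we may regard the estimates as estimates of $q$.

Because $q\ge0$ and $X$ separates $(\top,\bot)$, the smallest estimate lies in $[-e,\eta/4+2e]$. Every member of $\mathcal N$ therefore satisfies $q\le3\eta/4+3e=\eta$.

If $X$ separates $(i,j)$, some output for that pair has estimate at most $\eta/4+2e=-e+\eta/2$. This output belongs to $\mathcal N$. Hence $X\in\mathcal D(\mathcal N)$.

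There are at most $(n+1)^2$ pairs, so the procedure uses $\lesssim n^3\log(2n)$ coarse greedy vectors. ∎

## C Optimization Along Light Paths

For $H'\subseteq H$, put $\mathcal D_{H'}=\{S\in\mathcal D(\mathcal N):S\cap H=H'\}$. This is also a lattice.

**Lemma 10.** *Suppose $q\le\eta$ on $\mathcal N$, the lattice $\mathcal D_{H'}$ is nonempty, and a $(\beta,\nu,M)$-estimator with $n\beta\le1$ is available. For every $K\ge1$, a procedure using 1-local queries returns $\widehat S\in\mathcal D_{H'}$ with*

$$\mathbb Ef(\widehat S)-\min_{\mathcal D_{H'}}f\lesssim n\beta+\sqrt{n/K}.$$

*Its expected cost is $\lesssim K(nN_0+n^2\nu M)$.*

*Proof.* Set $w_\top=1$ and $w_\bot=0$. Let $W$ consist of the $w\in[0,1]^n$ that agree with $\mathbf 1_{H'}$ on $H$ and satisfy $w_i\le w_j$ whenever no member of $\mathcal N$ separates $(i,j)$. This polytope contains the indicator of every member of $\mathcal D_{H'}$. For $w\in W$ and $u\in(0,1]$, the level set $\{i:w_i\ge u\}$ belongs to $\mathcal D_{H'}$.

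**A subgradient.** Extend the level sets of $w$ to a maximal chain $S_0\subset\dots\subset S_m$ of $\mathcal D_{H'}$. Choose one element $i_k$ in each block $S_k\setminus S_{k-1}$, and define

$$G=\sum_{k=1}^m[f(S_k)-f(S_{k-1})]\,\mathbf 1_{\{i_k\}}.$$

Every $Y\in\mathcal D_{H'}$ lies between $S_0$ and $S_m$. It also contains or avoids each block, since otherwise $(Y\cap S_k)\cup S_{k-1}$ would extend the chain.

Let $\sigma$ be an ordering with all the $S_k$ as prefixes. By (3),

$$f(S_0)+G(Y)=f(\varnothing)+g^\sigma(Y)\le f(Y),$$

with equality for $Y=S_k$. Averaging this equality over the level sets of $w$ gives $\hat f(w)=f(S_0)+\langle G,w\rangle$. Therefore

$$\hat f(w)-f(Y)\le\langle G,w-\mathbf 1_Y\rangle.\tag{9}$$

**Estimating it.** Label the edges of $\sigma$. If all edges within block $k$ have label $0$, they form a light path from $S_{k-1}$ to $S_k$. Otherwise use the light path from Theorem 8(ii).

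At most $2/\tau$ blocks need this replacement. The paths thus have at most $\Lambda n$ edges in total, where $\Lambda=1+6/\tau$. Finding them takes $\lesssim n$ labels.

For each occurrence of an edge, average $\lceil nM\rceil$ fresh estimates of its oriented gap. Sum along each path to obtain the corresponding coordinate of $\widehat G$. The true gaps telescope, and $\|G\|_1\le\|g^\sigma\|_1\le2$. Hence

$$\|\mathbb E\widehat G-G\|_1\le\Lambda n\beta,\qquad \mathbb E\|\widehat G\|_2^2\le(2+\Lambda n\beta)^2+\Lambda\lesssim1.$$

The expected cost of this estimate is $\lesssim nN_0+n^2\nu M$. Run $K$ steps over $W$, apply (8) and (9), and round the average iterate. ∎

**Proof of Theorem 3.** All constants in this proof are local. In particular, $N_0=O(n)$.

Apply Lemma 2 at $s_0=\Gamma(c/n)$. Since $s_0\le F(s_0)\le Cc/n$, a small enough $c$ gives

$$n\beta\le\zeta,\qquad nN_0+n^2\nu M=O(s_0^{-2}).$$

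For a large enough constant in (4), Lemma 9 then has expected cost at most $T/200$.

Next apply Lemma 2 at $s=\sqrt{n/T}\le s_0$, and put $\epsilon=nF(s)$. By decreasing $c$ if necessary, we have $\epsilon\le1$ and $n\beta\le1$. Moreover, $n\beta=O(\epsilon)$. Since $F(s)\ge s$,

$$nN_0+n^2\nu M=O\big(n^2F(s)^2/s^2\big)=O(\epsilon^2T/n).$$

Run Lemma 10 for each nonempty $\mathcal D_{H'}$ with $K=\lfloor c'n/\epsilon^2\rfloor$, and list the outputs. There are at most $2^{8/\delta}$ runs. For a small enough $c'$, their total expected cost is at most $T/200$. If $K=0$, then $\epsilon$ is bounded below by a constant, and any output suffices.

The run with $H'=X\cap H$ has expected error $O(\epsilon)=O(n\psi(s))$. By Markov's inequality, its error has this order with probability at least $0.99$.

Return $\{\varnothing\}$ if $|H|>8/\delta$ or if the next query would exceed the budget. The failure probabilities are at most $0.01$ for the labels, $0.02$ for Lemma 9, $0.01$ for each stage exceeding $T/2$ queries, and $0.01$ for the final error. Their sum is below $0.1$. ∎

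## D Consequences

**Proof of Corollary 5.** Choose a finite subfamily of $\mathcal G$ such that every member has a representative whose odd part $\widetilde\Gamma$ is within $\gamma$ of $\Gamma$ at all grid points $k/m$.

Let $\theta\in[k/m,(k+1)/m]$. The increment condition gives

$$\widetilde\Gamma((k-1)/m)\le\Gamma(\theta)\le\widetilde\Gamma((k+2)/m)$$

whenever these arguments lie in $[-1,1]$. Clipping handles the remaining endpoint. Thus the clipped inverse of $\widetilde\Gamma$ maps $\Gamma(\theta)$ to within $2/m\le\kappa$ of $\theta$. Oddness handles negative gaps.

The oracle is therefore $\kappa$-accurate for one representative. Divide the budget among the representatives and take the union of their lists. ∎

**Proof of Theorem 6(i).** Compute a list of size $\ell\le2^{8/\delta}$ using $\lfloor T/2\rfloor$ queries. Divide $L'=\min\{L,\lfloor T/2\rfloor\}$ further queries equally among its pairs. This respects both budgets. With probability at least $0.9$, all empirical means $\widehat\mu(S,S')$ are within $s=C_\ell/\sqrt{L'}$ of their expectations. Return the listed set minimizing $\max_{S'}\widehat\mu(S,S')$, where $\widehat\mu(S,S)=0$.

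A best listed set $S^\circ$ has $\mu(S^\circ,S')\le0$ for all listed $S'$. The returned set $\widehat S$ therefore satisfies $\mu(\widehat S,S^\circ)\le2s$. If $2s<\Gamma(\delta/2)$, then (2) forces this gap into the window, so

$$f(\widehat S)-f(S^\circ)\le\psi(2s).$$

Concavity of $F$ bounds this by a local constant times $\psi_{\rm cl}(L^{-1/2})+\psi_{\rm cl}(T^{-1/2})$. If instead $2s\ge\Gamma(\delta/2)$, then $L'$ is bounded and the claim is trivial. ∎

**Upper bound in Theorem 6(ii).** Part (i) gives the bound with $L^{-1/2}$. For the other bound, use the remaining local queries to estimate $f(S)-f(\varnothing)$ along a chain, for each listed $S$.

On edges labeled $0$, average $\Theta_\rho(T/n)$ copies of the estimator at $s=\sqrt{n/T}$. In case (a), $\beta=O_\rho(s)$ and $\nu M=O_\rho(1)$. These edges contribute expected absolute error $O_\rho(n^{3/2}/\sqrt T)$.

On each of the at most $2/\tau$ other edges, apply $\psi_{\rm cl}$ to the mean of $\Theta_\rho(T)$ signs. Oddness and subadditivity give

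$$|\psi_{\rm cl}(u)-\psi_{\rm cl}(v)|\le2\big(1+\sqrt T\,|u-v|\big)\,\omega_\rho(T^{-1/2}).$$

These edges therefore contribute $O_\rho(\omega_\rho(T^{-1/2}))$. The labels cost $O_\rho(n^2)$, which is absorbed by (4). Return the set with the smallest estimate, and apply Markov's inequality to the cost and the error. ∎

**Upper bound in Theorem 7.** Take $\delta=1/b$. The harmonic estimator of Anonymous (2027, Appendix A.4) is unbiased, has second moment at most $1+\pi^2/(6b^2)$, and has expected cost $4\cosh^2(b\theta/2)$. On our window it is a $(0,6,2)$-estimator.

The difference $\Gamma(2\tau)-\Gamma(\tau)$ is a universal constant, so $N_0=O(n)$. The function $\psi_{\rm cl}$ is $e^b$-Lipschitz, so $m_\rho\le\lceil e^{2b}/\kappa^2\rceil$. Lemma 9 accounts for the term independent of $\epsilon$.

Now run the procedure of Lemma 10 once over all of $\mathcal D(\mathcal N)$, without fixing the coordinates in $H$. For a block containing a nonzero label, use Theorem 8(i) to join $S_{k-1}$ to $Z(S_{k-1})$ and $S_k$ to $Z(S_k)$. Both new sets have values in $[f^\star,f^\star+\tau]$, because $q\le\tau$ on them. Their gap lies in the window, so we estimate it by comparing them directly.

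The rest of that proof is unchanged. Taking $K=\mathrm{poly}(b)\,n/\epsilon^2$ gives expected error at most $\epsilon/100$ at expected cost $\mathrm{poly}(b)\,n^3/\epsilon^2$. Cap each stage at 100 times its bound on expected cost. ∎

## E Lower Bounds

Let $\mathsf P_\theta$ be the law of a response at gap $\theta$. We use

$$\mathrm{KL}(\mathsf P_x\|\mathsf P_y)\le K_\rho[\Gamma(x)-\Gamma(y)]^2,\tag{10}$$

which is Lemma 7 of Anonymous (2027). By the chain rule, these bounds add over adaptive queries.

### E.1 Many small marginals

Let $v$ be uniform on $\{-1,1\}^n$, and put $f_v(S)=\frac12+t\sum_{i\in S}v_i$ with

$$t=\min\Big\{\tfrac1{2n},\ \psi_{\rm cl}\big(c\sqrt{n/T}\big),\ \tfrac1n\psi_{\rm cl}\big(c\sqrt{n/L}\big)\Big\}.$$

Omit the last term if $L=0$. The error of a set is $t$ times its Hamming distance from the minimizer.

Compare this experiment with one in which $v$ is still drawn but the oracle uses a constant function. Local gaps are at most $t$, and distant gaps are at most $nt$. For small $c$, the divergence between the joint laws of $v$ and the transcript is at most

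$$K_\rho\big[T\,\Gamma(t)^2+L\,\Gamma(nt)^2\big]\le n/64.$$

Let $E$ be the event that the output list contains a set within distance $n/4$ of the minimizer. In the constant experiment, the list is independent of $v$. For a list of size at most $e^{n/16}$, Hoeffding's inequality bounds the probability of $E$ there by $e^{n/16}e^{-n/8}=e^{-n/16}$. Data processing gives, in the true experiment,

$$\mathbb P(E)\le\frac{n/64+\log2}{n/16}\le\frac12\qquad(n\ge45).$$

For some $v$, every listed set therefore has error at least $nt/4$ with probability at least $1/2$. Concavity of $F$ removes the constant inside $\psi_{\rm cl}$, proving Proposition 4(i).

In case (a), with $T\ge n^3$ and $L\le T/n^2$, this bound is $\Omega_\rho(n^{3/2}/\sqrt T)$.

### E.2 Two distant candidates

Let $n\ge2$, $0\le x<y\le1$, and $d=y-x$. Define two functions by

| | $\varnothing$ | $[n]$ | all other sets |
|---|---|---|---|
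| $f_0$ | $0$ | $d$ | $y$ |
| $f_1$ | $d$ | $0$ | $y$ |

They are submodular because incomparable sets both have the maximum value $y$. No set has error below $d$ for both functions.

Comparing $\varnothing$ with $[n]$ gives gap $\pm d$. Every other gap is either zero under both functions or changes between $x$ and $y$, up to a common sign. For $L\le T$, Equation (10) bounds the transcript divergence by

$$K_\rho\big(2T[\Gamma(y)-\Gamma(x)]^2+4L\,\Gamma(d)^2\big).$$

Choose an interval $[x,y]$ attaining $\omega_\rho(c/\sqrt T)$, and shorten it until

$$d=\min\{\omega_\rho(c/\sqrt T),\ \psi_{\rm cl}(c/\sqrt L)\}.$$

For small $c$, Pinsker's inequality bounds the total variation distance by $1/3$. Under one of the two functions, the error is at least $d$ with probability at least $1/3$.

Subadditivity of $\omega_\rho$ now gives the second term of (1). Section E.1 gives the first term when $n\ge45$. For $n<45$, the first term is bounded by a constant times the second, since $\omega_\rho(s)\ge s/2$ and $L\le T$. This completes Theorem 6(ii).

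For Theorem 7, take $y=1$ and $d=2\epsilon\le1/b$. Every allowed query that distinguishes the functions has log odds $b$ under one and $b-bd$ under the other, up to a common sign. Between these values, the Bernoulli variance is at most $e^{1-b}$. This variance is the second derivative of the log-partition function, so one response has divergence at most $e^{1-b}(bd)^2/2$. Success with probability $0.9$ requires a constant total divergence, and hence $\Omega(e^b/(b\epsilon)^2)$ queries. ∎

### E.3 The size of the list

Choose an odd transfer function that is linear on $[-3\delta/2,3\delta/2]$ and equals $\rho(2\delta)+(\theta-2\delta)^3$ for $|\theta-2\delta|\le\delta/4$. Split $[n]$ into $m$ groups of two elements.

For $v\in\{-1,1\}^m$ and $0<t\le\delta/4$, let $f_v$ be a sum over the groups. Group $k$ contributes $t$, $t+2\delta$, or $t+v_kt$ according as $S$ contains zero, one, or two of its elements. Each summand is submodular and lies in $[0,3\delta]$, so $f_v\in\mathcal F_n$. The $2^m$ functions have distinct unique minimizers, and every other set has error at least $t$.

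Use the same formula with $v=0$ as a reference. A 1-local gap that depends on $v$ changes from $\pm2\delta$ to $\pm(2\delta-v_kt)$. By (10), the transcript divergence is at most $K_\rho Tt^6$. For $t=cT^{-1/6}$ with small $c$, each total variation distance from the reference is at most $1/4$.

Under the reference, a list of at most $2^{m-2}$ sets contains the minimizer for a uniformly random $v$ with probability at most $1/4$. For some $v$, it therefore contains the minimizer with probability at most $1/2$ under $f_v$. This proves Proposition 4(ii). ∎
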